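# Short Proofs of Approximate Supermodularity Bounds for Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives short proofs of the approximate supermodularity bounds that Chamon and Ribeiro obtained for Bayesian A- and E-optimal design. The A-optimal bound follows, with the same constant, from one observation: the error reduction produced by an experiment has exactly diminishing returns when it is weighted by the current information matrix. The E-optimal bound follows, with a better constant, from an estimate of a single gain. Each proof takes a few lines and uses only basic properties of the positive semidefinite order. The inversion lemma, perturbation argument, and eigenvalue homotopy of the original proofs are not needed.

## 1 Introduction

An experimenter with a limited budget must decide which measurements to take. A common method is to choose them one at a time, always taking the one that most reduces the estimation error. When the cost is supermodular, this greedy rule achieves a fraction $1-e^{-1}$ of the best possible reduction [1]. Two standard costs lack this property: the trace of the error covariance (A-optimality) and its largest eigenvalue (E-optimality).

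Chamon and Ribeiro [2, Theorems 3 and 4] bounded how far these costs are from supermodular and deduced guarantees for the greedy rule. For the trace, they apply a matrix inversion lemma, perturb the update to make it invertible, factor the gain using matrix square roots, bound it on both sides, and pass to a limit. For the largest eigenvalue, they differentiate along a homotopy between two designs and integrate a bound on the derivative. The aim here is to obtain both theorems without these steps. Specifically:

1. The A-optimal bound is proved in one chain of inequalities, by taking the trace of the identity $Y[Y^{-1}-(Y+M)^{-1}]=M(Y+M)^{-1}$ (Theorem 2).
2. The E-optimal bound is proved by noting that one experiment shrinks the covariance by at most a fixed factor. This also removes the growth of the bound with the design size (Theorem 3).
3. Two-dimensional examples show that the condition number factor in the first bound and the constant in the second are optimal (Section 5).

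The setting is that of [2]: vector measurements, repeated experiments, a general prior covariance, and a linear target. The standard passage from these bounds to greedy guarantees is included so that the note is self-contained.

**Notation.** Calligraphic letters are finite multisets. The size $\#\mathcal A$ counts repetitions, and unions add multiplicities. For symmetric matrices, $X\preceq Z$ means that $Z-X$ is positive semidefinite (PSD), and $X\succ0$ means that $X$ is positive definite. This order is preserved by $X\mapsto HXH^T$, by the trace, and by $\lambda_{\max}$. We also use two textbook facts:

- **(F1)** If $0\prec X\preceq Z$, then $Z^{-1}\preceq X^{-1}$ [3, Section 7.7].
- **(F2)** If $X\preceq Z$ and $P\succeq0$, then $\operatorname{Tr}(XP)\le\operatorname{Tr}(ZP)$. To see this, write $P$ as a sum of matrices $xx^T$.

## 2 Optimal experimental design

A parameter $\theta\in\mathbb R^p$ has prior covariance $R_\theta\succ0$, and the quantity to be estimated is $H\theta$ for a nonzero $m\times p$ matrix $H$. Each experiment $e$ in a finite pool $\mathcal E$ returns $A_e\theta$ plus noise of covariance $R_e\succ0$. The noise is uncorrelated across runs and independent of $\theta$. Set $M_e=A_e^TR_e^{-1}A_e\succeq0$.

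A *design* is a multiset $\mathcal D$ of experiments. Its information matrix and error covariance are

$$
Y(\mathcal D)=R_\theta^{-1}+\sum_{e\in\mathcal D}M_e,
\qquad
K(\mathcal D)=H\,Y(\mathcal D)^{-1}H^T .
\tag{1}
$$

The matrix $K(\mathcal D)$ describes the error of the best affine estimator, but only the formulas (1) are used below. The A- and E-optimal design problems minimize, over $\#\mathcal D\le k$, the costs

$$
f_A(\mathcal D)=\operatorname{Tr}K(\mathcal D)-\operatorname{Tr}K(\emptyset),
\qquad
f_E(\mathcal D)=\lambda_{\max}[K(\mathcal D)]-\lambda_{\max}[K(\emptyset)] .
$$

Both vanish at $\emptyset$. Both are also decreasing: $\mathcal A\subseteq\mathcal B$ gives $Y(\mathcal A)\preceq Y(\mathcal B)$, so $K(\mathcal B)\preceq K(\mathcal A)$ by (F1).

The bounds involve the constants

$$
\ell_{\max}=\max_{e\in\mathcal E}\lambda_{\max}(M_e),\quad
\mu=\lambda_{\min}(R_\theta^{-1}),\quad
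L_a=\lambda_{\max}(R_\theta^{-1})+a\,\ell_{\max},\quad
\rho=\frac{\ell_{\max}}{\mu}.
$$

The last one, $\rho=\lambda_{\max}(R_\theta)\,\ell_{\max}$, is a signal-to-noise ratio (SNR). Since $0\preceq M_e\preceq\ell_{\max}I$, every design satisfies

$$
\mu I\preceq Y(\mathcal D)\preceq L_{\#\mathcal D}\,I
\qquad\text{and}\qquad
M_e\preceq\rho\,Y(\mathcal D).
\tag{2}
$$

Finally, let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the extreme eigenvalues of $H^TH$, and let $\kappa(H)=\sigma_{\max}/\sigma_{\min}$.

**Remark 1.** If $H$ has a nontrivial kernel, then $\kappa(H)^{-2}=0$. This is also what the proof in [2] yields, since its lower estimate involves $\lambda_{\min}(H^TH)$. The convention is necessary: the A-optimal bound is false if $\sigma_{\min}$ is read as the smallest *nonzero* singular value (Section 5).

## 3 Approximate supermodularity

For a function $f$ on designs, the *gain* of experiment $u$ at $\mathcal D$ is

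$$
\Delta_u(\mathcal D)=f(\mathcal D)-f(\mathcal D\cup\{u\}).
$$

Supermodularity asks that gains never increase as the design grows. Two relaxations are used in [2].

**Definition 1.** The function $f$ is *$\alpha$-supermodular* if

$$
\Delta_u(\mathcal A)\ge\alpha(a,b)\,\Delta_u(\mathcal B)
$$

for all $u\in\mathcal E$ and all $\mathcal A\subseteq\mathcal B$, where $a=\#\mathcal A$ and $b=\#\mathcal B$. It is *$\epsilon$-supermodular* if, for all such $u,\mathcal A,\mathcal B$,

$$
\Delta_u(\mathcal A)\ge\Delta_u(\mathcal B)-\epsilon(a,b).
$$

The greedy designs are $\mathcal G_0=\emptyset$ and $\mathcal G_{h+1}=\mathcal G_h\cup\{u\}$, where $u$ maximizes $\Delta_u(\mathcal G_h)$. Let $\mathcal D^\star$ minimize $f$ among designs of size at most $k$, and write $f^\star=f(\mathcal D^\star)$. Either relaxation controls the greedy value.

**Theorem 1** ([2, Theorems 1 and 2], after [1])**.** *Let $f$ be decreasing with $f(\emptyset)=0$, and let $k,t\ge1$.*

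*(i) Suppose $f$ is $\alpha$-supermodular with $\alpha>0$ and $\alpha(a,a)\le1$. Put $c_h=\sum_{s=0}^{k-1}\alpha(h,h+s)^{-1}$ and $\bar\alpha=\min_{h<t,\,s<k}\alpha(h,h+s)$. Then*

$$
f(\mathcal G_t)\le\Big[1-\prod_{h=0}^{t-1}\big(1-c_h^{-1}\big)\Big]f^\star\le\big(1-e^{-\bar\alpha t/k}\big)f^\star .
\tag{3}
$$

*(ii) Suppose $f$ is $\epsilon$-supermodular. Put $d_h=\sum_{s=0}^{k-1}\epsilon(h,h+s)$, $\bar\epsilon=\max_{h<t,\,s<k}\epsilon(h,h+s)$, and $q=1-1/k$. Then*

$$
f(\mathcal G_t)\le(1-q^t)f^\star+\frac1k\sum_{h=0}^{t-1}q^{\,t-1-h}d_h
\tag{4}
$$

*and*

$$
f(\mathcal G_t)\le\big(1-e^{-t/k}\big)(f^\star+k\bar\epsilon).
\tag{5}
$$

*Proof.* See Appendix A. ∎

This is the classical greedy recursion, and we claim no simplification of it. The part specific to experimental design is to find valid $\alpha$ and $\epsilon$.

## 4 Near-optimal experimental design

We begin with the A-optimal bound.

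**Theorem 2** ([2, Theorem 3])**.** *The cost $f_A$ is $\alpha$-supermodular with*

$$
\alpha(a,b)=\frac{1}{\kappa(H)^2}\cdot
\frac{\lambda_{\min}(R_\theta^{-1})}{\lambda_{\max}(R_\theta^{-1})+a\,\ell_{\max}}
\qquad\text{for all } b\ge a .
\tag{6}
$$

*Proof.* See Appendix A. ∎

The proof explains the form of (6). Let $\Gamma(\mathcal D)$ be the drop in the error covariance of $\theta$ caused by adding $u$ to $\mathcal D$. The A-optimal gain is $\operatorname{Tr}[H^TH\,\Gamma(\mathcal D)]$, which can increase with $\mathcal D$. The weighted gain $\operatorname{Tr}[Y(\mathcal D)\Gamma(\mathcal D)]$ cannot. Replacing the weight $Y(\mathcal D)$ by $I$ costs the factor $\mu/L_a$, and replacing $I$ by $H^TH$ costs the factor $\kappa(H)^{-2}$.

For example, take $R_\theta=\sigma_\theta^2I$, $H=I$, and $\operatorname{Tr}M_e\le\gamma$ for all $e$. After $t=k$ steps, (3) holds with $\bar\alpha\ge[1+(k-1)\sigma_\theta^2\gamma]^{-1}$. This gives the low-SNR guarantee of [2].

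For the E-optimal cost, there is no need to compare two designs.

**Theorem 3.** *Every gain of $f_E$ lies in $[0,\epsilon_0]$, where*

$$
\epsilon_0=\frac{\rho}{1+\rho}\,\lambda_{\max}(HR_\theta H^T).
$$

*Hence $f_E$ is $\epsilon$-supermodular with $\epsilon(a,a)=0$ and $\epsilon(a,b)=\epsilon_0$ for $b>a$. These values satisfy the bound of [2, Theorem 4]:*

$$
\epsilon(a,b)\le(b-a)\,\sigma_{\max}^2\,\lambda_{\max}(R_\theta)^2\,\ell_{\max}.
\tag{7}
$$

*Proof.* See Appendix A. ∎

In the example above, Theorem 3 gives $\bar\epsilon\le\sigma_\theta^4\gamma$, compared with $2k\sigma_\theta^4\gamma$ in [2]. It also reveals a limitation. Since no gain exceeds $\epsilon_0$, we have $f_E^\star+k\epsilon_0\ge0$. So for $k\ge2$, inserting either $\epsilon_0$ or the right side of (7) into (5) says no more than $f_E(\mathcal G_t)\le0$. Section 5 shows that low SNR alone cannot ensure a multiplicative guarantee for this cost.

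When $H$ has a kernel, (6) vanishes and gives no greedy guarantee. A known linearization argument (see Section 6) covers this case too. It is not used in the proofs of Theorems 2 and 3.

**Proposition 1.** *For every $H$, the greedy A-optimal designs satisfy*

$$
f_A(\mathcal G_t)\le\big(1-e^{-t/[k(1+\rho)]}\big)f_A^\star .
$$

*Proof.* See Appendix A. ∎

For $t\ge2$, (6) gives $\bar\alpha\le\mu/L_1\le(1+\rho)^{-1}$. The exponential guarantee in (3) therefore holds for all $H$ and $t\ge2$ under either reading of $\sigma_{\min}$ in Remark 1.

## 5 Examples

Both examples have $p=2$ and $R_\theta=I$.

**A-optimal design.** Let $H^TH=\operatorname{diag}(1,w)$ with $0\le w\le1$. For $n\ge2$, take two experiments with

$$
M_u=xx^T,\quad x=(n,n^2)^T,\qquad M_v=\operatorname{diag}(0,n^4-1).
$$

By the Sherman–Morrison formula, the gain of $u$ at information matrix $Y$ is $\|HY^{-1}x\|^2/(1+x^TY^{-1}x)$. Thus

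$$
\Delta_u(\emptyset)=\frac{n^2+wn^4}{1+n^2+n^4},
\qquad
\Delta_u(\{v\})=\frac{n^2+wn^{-4}}{n^2+2}.
$$

As $n\to\infty$, their ratio tends to $w=\kappa(H)^{-2}$, which is the value of $\alpha(0,1)$ in (6). The condition number factor therefore cannot be improved.

For $H=[\,1\ \ 0\,]$ and $n=2$, the two gains are $4/21$ and $2/3$. Counting only the nonzero singular value of $H$ would give $\alpha(0,1)=1$ in (6), which these gains violate. This justifies Remark 1.

**E-optimal design.** Let $H=I$, and take $M_1=\operatorname{diag}(\rho,0)$, $M_2=\operatorname{diag}(0,\rho)$, and $M_3=\eta I$ with $0<\eta\le\rho$. Then

$$
\Delta_1(\emptyset)=0,\qquad \Delta_1(\{2\})=\frac{\rho}{1+\rho}=\epsilon_0,
$$

so the constant in Theorem 3 is attained.

Whenever $Y$ is a multiple of $I$, only experiment 3 has positive gain. The greedy rule thus selects it at every step, and $f_E(\mathcal G_k)=-k\eta/(1+k\eta)$. On the other hand, $f_E^\star\le-\rho/(1+\rho)$ for $k\ge2$. The ratio $f_E(\mathcal G_k)/f_E^\star$ tends to $0$ with $\eta$, however small $\rho$ is.

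## 6 Related work

**Approximate supermodularity bounds.** The closest work is [2], to which (6) and (7) are due. The later treatment of Kalman filtering in [4] rests on the same two-sided lemma for the trace and the same homotopy for the largest eigenvalue. The trace bound is reused in [5, 6].

Our proof of Theorem 2 shares one step with [2, 4], namely that $\operatorname{Tr}[M(Y+M)^{-1}]$ decreases in $Y$. In [2], relating this quantity to the gain is the technical core of the proof. The simplification is to recognize that it *equals* the gain weighted by $Y$. The identity behind this is the usual resolvent identity. Normalizing a covariance reduction by the current covariance is also familiar, for instance in the study of mutual information [7, proof of Theorem 3.1].

An additive constant that depends on a single experiment, as in Theorem 3, appears in [8, Theorem 5] for a different objective, the smallest eigenvalue of the information matrix.

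**Greedy guarantees through the submodularity ratio.** The submodularity ratio [9] compares the gain of a batch with the sum of its individual gains. It suffices for greedy guarantees but does not imply the pointwise inequality of Theorem 2. It was bounded for A-optimal design in [10].

For scalar measurements and $H=I$, the constant $(1+\rho)^{-1}$ of Proposition 1 is due to Harshaw, Feldman, Ward, and Karbasi [11]. A weighted version for coordinate measurements is given in [12, Section 4.2]. Mussmann [13] bounds the ratio of the reciprocal risk by passing through the same linearized gain that we use. Proposition 1 is a routine extension of these ideas to the present setting.

## 7 Conclusions

Both approximate supermodularity bounds of [2] follow directly from the fact that matrix inversion reverses the PSD order. For the trace, returns diminish exactly once the gain is weighted by the information matrix, and the constant is the price of changing that weight. For the largest eigenvalue, a bound on one gain already improves the original estimate. The second example shows that a useful multiplicative guarantee for greedy E-optimal design must rely on some property of the experiments other than their SNR.

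## References

[1] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[2] L. F. O. Chamon and A. Ribeiro, "Approximate supermodularity bounds for experimental design," in *NIPS*, 2017. arXiv:1711.01501.

[3] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[4] L. F. O. Chamon, G. J. Pappas, and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," *IEEE Trans. Automat. Control*, vol. 66, no. 1, pp. 49–63, 2021.

[5] L. F. O. Chamon, A. Amice, and A. Ribeiro, "Approximately supermodular scheduling subject to matroid constraints," arXiv:2003.08841, 2020.

[6] A. Kohara, K. Okano, K. Hirata, and Y. Nakamura, "Sensor placement minimizing the state estimation mean square error: Performance guarantees of greedy solutions," arXiv:2004.04355, 2020.

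[7] H. Zhu and M. Hainy, "Prediction-oriented sequential Bayesian design of physical experiments informed by computer models," arXiv:2603.16756, 2026.

[8] A. Hashemi, M. Ghasemi, H. Vikalo, and U. Topcu, "Submodular observation selection and information gathering for quadratic models," in *ICML*, 2019.

[9] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *ICML*, 2011.

[10] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek, "Guarantees for greedy maximization of non-submodular functions with applications," in *ICML*, 2017.

[11] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *ICML*, 2019.

[12] S. Jain, A. Seth, and Y. Tomar, "Signed precision graphs and diminishing returns of Gaussian measurements," arXiv:2612.10331, 2026.

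[13] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642, 2026.

## A Proofs

**Proof of Theorem 1.** Since $f$ is decreasing and repetitions are allowed, we may take $\mathcal D^\star=\{e_0,\dots,e_{k-1}\}$ of size exactly $k$. Let $\delta_h=f(\mathcal G_h)-f^\star$, so that $\delta_0=-f^\star\ge0$. Monotonicity and telescoping give

$$
\delta_h\le f(\mathcal G_h)-f(\mathcal G_h\cup\mathcal D^\star)
=\sum_{s=0}^{k-1}\Delta_{e_s}\big(\mathcal G_h\cup\{e_0,\dots,e_{s-1}\}\big).
\tag{8}
$$

The greedy choice ensures $\Delta_e(\mathcal G_h)\le\delta_h-\delta_{h+1}$ for every $e$.

In case (i), (8) therefore yields $\delta_h\le c_h(\delta_h-\delta_{h+1})$, that is, $\delta_{h+1}\le(1-c_h^{-1})\delta_h$. Since $1\le c_h\le k/\bar\alpha$, each factor lies in $[0,e^{-\bar\alpha/k}]$. Iterating proves (3).

In case (ii), (8) yields $\delta_h\le k(\delta_h-\delta_{h+1})+d_h$, that is, $\delta_{h+1}\le q\delta_h+d_h/k$. Iterating proves (4), and $d_h\le k\bar\epsilon$ then gives $f(\mathcal G_t)\le(1-q^t)(f^\star+k\bar\epsilon)$. If $f^\star+k\bar\epsilon\le0$, then (5) follows from $q^t\le e^{-t/k}$. Otherwise it follows from $f(\mathcal G_t)\le0$. ∎

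**Proof of Theorem 2.** Fix $u$ and let $\Gamma(\mathcal D)=Y(\mathcal D)^{-1}-[Y(\mathcal D)+M_u]^{-1}$, which is PSD by (F1). Multiplying out,

$$
Y(\mathcal D)\Gamma(\mathcal D)=I-Y(\mathcal D)[Y(\mathcal D)+M_u]^{-1}=M_u[Y(\mathcal D)+M_u]^{-1}.
$$

By (F1) and (F2), the trace of the right side does not increase as $\mathcal D$ grows. So for $\mathcal A\subseteq\mathcal B$ with $\#\mathcal A=a$,

$$
L_a\operatorname{Tr}\Gamma(\mathcal A)
\;\ge\;\operatorname{Tr}[Y(\mathcal A)\Gamma(\mathcal A)]
\;\ge\;\operatorname{Tr}[Y(\mathcal B)\Gamma(\mathcal B)]
\;\ge\;\mu\operatorname{Tr}\Gamma(\mathcal B),
$$

where the outer inequalities are (F2) applied to (2). Since $\Delta_u(\mathcal D)=\operatorname{Tr}[H^TH\,\Gamma(\mathcal D)]$, (F2) also gives

$$
\Delta_u(\mathcal A)\ge\sigma_{\min}^2\operatorname{Tr}\Gamma(\mathcal A)
\ge\sigma_{\min}^2\frac{\mu}{L_a}\operatorname{Tr}\Gamma(\mathcal B)
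\ge\frac{\sigma_{\min}^2}{\sigma_{\max}^2}\,\frac{\mu}{L_a}\,\Delta_u(\mathcal B).
$$

This is (6). ∎

**Proof of Theorem 3.** By (2), $Y(\mathcal D)+M_u\preceq(1+\rho)Y(\mathcal D)$, so (F1) gives $K(\mathcal D\cup\{u\})\succeq K(\mathcal D)/(1+\rho)$. Together with the monotonicity of $K$, this yields

$$
0\le\Delta_u(\mathcal D)\le\frac{\rho}{1+\rho}\,\lambda_{\max}[K(\mathcal D)]\le\epsilon_0 .
$$

Any two gains thus differ by at most $\epsilon_0$. If $\mathcal A\subseteq\mathcal B$ and $a=b$, then $\mathcal A=\mathcal B$ and the gains are equal. Finally, (7) holds because

$$
\epsilon_0\le\rho\,\sigma_{\max}^2\lambda_{\max}(R_\theta)=\sigma_{\max}^2\lambda_{\max}(R_\theta)^2\ell_{\max}
$$

and $b-a\ge1$ whenever $b>a$. ∎

**Proof of Proposition 1.** Write $Y=Y(\mathcal G_h)$. For $N\succeq0$ and $S=Y^{-1/2}NY^{-1/2}$,

$$
Y^{-1}-(Y+N)^{-1}=Y^{-1/2}\,S(I+S)^{-1}\,Y^{-1/2}.
$$

Since $x/(1+x)\le x$ for $x\ge0$, this matrix is at most $Y^{-1}NY^{-1}$ in the PSD order. If $N\preceq\rho Y$, the eigenvalues of $S$ lie in $[0,\rho]$, so it is also at least $(1+\rho)^{-1}Y^{-1}NY^{-1}$.

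Apply the upper bound with $N=\sum_{e\in\mathcal D^\star}M_e$, and the lower bound with each $N=M_e$, as (2) allows. With $\delta_h=f_A(\mathcal G_h)-f_A^\star$, the inequality in (8) gives

$$
\delta_h
\le\sum_{e\in\mathcal D^\star}\operatorname{Tr}\big[HY^{-1}M_eY^{-1}H^T\big]
\le(1+\rho)\sum_{e\in\mathcal D^\star}\Delta_e(\mathcal G_h)
\le k(1+\rho)(\delta_h-\delta_{h+1}).
$$

This is the recursion in the proof of Theorem 1(i) with $c_h=k(1+\rho)$, and iterating it proves the claim. ∎
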